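# Probability estimation by support vector machines: a worst-case curse of dimensionality for every prespecified kernel

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wang, Shen & Liu (2008) estimate a class probability by fitting large-margin classifiers over a range of misclassification costs. This article asks how well support vector machines, with the usual unpenalized intercept, can perform in that role. The data follow a linear logistic model with slope of norm at most one, and the input has an arbitrary distribution on the $d$-dimensional sphere, $d\ge2$. Over all bounded measurable kernels and all penalties specified in advance, the smallest worst-case excess risk at a given cost has exact order $n^{-1/(d+1)}$ for fixed $d$, and $1/\log n$ for $d\ge\log n$. When the classifiers share a kernel and penalty, the same lower bounds hold, up to logarithms of these rates, for the $L_1$ error of the probability estimate obtained by sorting their outputs. When $d/n^2\to\infty$, the original estimator on a fine grid has worst-case error at least of order $1/\log n$, however a Gaussian or other power series kernel and its penalty are tuned. In contrast, globally minimized linear $\psi$-learning attains polynomial rates that do not depend on $d$.

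*Some key words:* High dimension and low sample size; Hinge loss; Kolmogorov width; Lower bound; $\psi$-learning; Weighting.

## 1. INTRODUCTION

A support vector machine trained with costs $\pi$ and $1-\pi$ estimates the sign of $p(x)-\pi$, where $p(x)=\mathrm{pr}(Y=1\mid X=x)$. Wang et al. (2008) recover $p(x)$ by varying $\pi$ and locating the change of sign. Their aim is to obtain the output of a regression method while retaining the generalization ability of a classifier, particularly in high dimension. The approach has since been extended to several classes (Wu et al., 2010; Zeng & Zhang, 2022). Its error bounds depend on the approximation error and complexity of a function class that the user selects through a kernel. They leave open whether any kernel makes the method competitive with regression.

For support vector machines themselves, upper bounds are available under conditions on the kernel and on the distribution near the decision boundary (Steinwart & Scovel, 2007; Blanchard et al., 2008; Loustau, 2008; Hamm & Steinwart, 2021). Cabannes & Vigogna (2023) ask whether the hinge loss is structurally inferior to smooth losses, and show that it can converge exponentially fast under favourable conditions. On the negative side, convex losses can fail for linear classifiers when labels are noisy (Long & Servedio, 2010; Ben-David et al., 2012). Closest to the present work, Daniely et al. (2014) show that kernel methods with any convex loss, subject to a bound on norm or dimension, approximate the best halfspace poorly when the labels are adversarial.

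This article treats the linear logistic model, in which the labels are not adversarial and a convex method, logistic regression, is correctly specified. No numerical bound is placed on the size or rank of the kernel, or on the penalty. We determine the best worst-case excess risk of the support vector machine, up to constants that depend on neither $n$ nor $d$. In high dimension, excess risk $\epsilon$ requires a sample size exponential in $1/\epsilon$. We then derive lower bounds for probability estimation, including one that permits tuning by the data. Linear $\psi$-learning (Shen et al., 2003) needs only a polynomial sample size, so its advantage cannot be removed by any prespecified kernel.

Two ingredients come from learning theory. Averaging over parallel slices of a sphere, combined with the decay of Legendre polynomials, follows Daniely et al. (2014); see also Barron (1993). The upper bound in high dimension adapts the polynomial approximation method of Shalev-Shwartz et al. (2011). The main new step is a dichotomy that applies to every kernel: either the machine fits the noise on some design, or it misses the decision boundary on another.

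## 2. ESTIMATION

### 2.1. Large-margin classifiers

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, with $Y=\pm1$ and $X$ in the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$. A kernel means a bounded positive semidefinite function $K$ whose reproducing kernel Hilbert space $\mathcal H$ is separable and consists of Borel functions. Every continuous kernel qualifies.

For $0<\pi<1$, put $S(1)=1-\pi$ and $S(-1)=\pi$. For $\lambda>0$, let $\hat f_\pi$ minimize
$$
n^{-1}\sum_{i=1}^nS(Y_i)L\{Y_if(X_i)\}+\frac\lambda2\|u\|^2,\qquad f=b+u,\quad b\in\mathbb R,\quad u\in\mathcal H. \tag{1}
$$
Among minimizers, one with the smallest $|b|$ is taken. The support vector machine uses $L(z)=(1-z)_+$, and $\psi$-learning uses $L(z)=2\min\{1,(1-z)_+\}$. With $\mathrm{sign}(0)=1$, the excess weighted misclassification risk is
$$
e_\pi(f)=E\big(|p(X)-\pi|\,I[\mathrm{sign}\{f(X)\}\ne\mathrm{sign}\{p(X)-\pi\}]\big),
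$$
where the expectation is over $X$. The ordinary unweighted problem is $\pi=1/2$.

### 2.2. Probability estimators and the model

For $m\ge2$, fit (1) at $\pi=1/m,\ldots,(m-1)/m$, and set $\hat f_0=1$ and $\hat f_1=-1$. Let $\pi^*(x)$ be the largest grid point with $\hat f_\pi(x)\ge0$, and $\pi_*(x)$ the smallest with $\hat f_\pi(x)<0$. Define
$$
\hat p(x)=\frac{\pi^*(x)+\pi_*(x)}2,\qquad \tilde p(x)=\frac1m\Big[\frac12+\sum_{j=1}^{m-1}I\{\hat f_{j/m}(x)\ge0\}\Big].
$$
The first is the estimator of Wang et al. (2008). The second is the sorted version, in the manner of Langford & Zadrozny (2005). They agree wherever the signs are monotone in $\pi$. Their errors are measured by the $L_1$-norm $\|\cdot\|_1$ under the distribution of $X$.

Let $\mathcal P_d$ consist of all distributions with an arbitrary marginal on $\mathbb S^d$ and
$$
\mathrm{logit}\,p(x)=\alpha+\beta^{\mathrm T}x,\qquad \alpha\in\mathbb R,\quad\|\beta\|\le1.
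$$

## 3. THEORY FOR ARBITRARY KERNELS

In this section $L$ is the hinge loss. The pair $(K,\lambda)$ may depend on $n$ and $d$ in any way, but not on the sample. Define
$$
D=\min(d,\lceil\log n\rceil),\qquad k=\lceil3Dn^{1/(D+1)}\rceil. \tag{2}
$$
Thus $k$ has order $n^{1/(d+1)}$ for fixed $d$, and order $\log n$ for $d\ge\log n$.

**THEOREM 1.** *For each $0<\pi<1$ there are positive constants $c$, $C$ and $n_0$, depending only on $\pi$, such that, for all $d\ge2$ and $n\ge n_0$,*
$$
\frac ck\le\inf_{K,\lambda}\ \sup_{P\in\mathcal P_d}E\{e_\pi(\hat f_\pi)\}\le\frac Ck.
$$
*The upper bound is attained by a kernel that is a polynomial in $x^{\mathrm T}x'$.*

Theorem 1 says that the best support vector machine has a nonparametric rate, although $p$ has only $d+2$ parameters. The next result concerns probability estimation.

**THEOREM 2.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $d\ge2$, $m\ge2$ and $n\ge n_0$.*

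*(i) Even if each grid point has its own $(K,\lambda)$,*
$$
\sup_{P\in\mathcal P_d}E\big\|\max(|\pi^*-p|,|\pi_*-p|)\big\|_1\ge c/k.
$$

*(ii) For every $(K,\lambda)$ common to all grid points,*
$$
\sup_{P\in\mathcal P_d}E\|\tilde p-p\|_1\ge\frac{c}{k(\log k)^9}.
$$
*The same bound holds for $\hat p$ if $m\le k$.*

*(iii) If $m\ge n^{1/(d+2)}$, some common $(K,\lambda)$ gives both estimators a worst-case expected $L_1$ error of at most $C_dn^{-1/(d+2)}$, where $C_d$ depends only on $d$.*

For fixed $d$, the best exponent for $\tilde p$ therefore lies between $1/(d+2)$ and $1/(d+1)$. The lower bounds in both theorems follow from one construction. In its statement, $X$ is a test input independent of the training sample.

**PROPOSITION 1.** *Let $\pi_0$ lie in a compact subinterval of $(0,1)$. There are positive constants $c$, $C$, $\eta_0$ and $n_0$, depending only on that interval, with the following property. For $d\ge2$, $n\ge n_0$, $(\log n)^{-2}\le\eta\le\eta_0$ and any $(K,\lambda)$, there exist $P\in\mathcal P_d$, $0<\delta\le1/k$ and an event $G$ such that $p(X)=\pi_0+\delta$ on $G$,*
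$$
\delta\,\mathrm{pr}(G)\ge c\eta^9/k,\qquad \mathrm{pr}\{\hat f_\pi(X)\ge0\mid G\}\le\frac{C\eta\delta}{\pi-\pi_0+\delta}\quad(\pi_0\le\pi<1). \tag{3}
$$

The proof considers the distance of the feature vectors from subspaces of dimension about $n/k^2$. If that distance is large, there is a finite design on which the machine follows the label frequencies, even though $p$ is constant. If it is small, there is a direction in which no bounded function of moderate norm changes appreciably over a distance much below $1/k$. The hinge loss requires such a change, because its target jumps from $-1$ to $1$ at $p=\pi$ (Lin, 2002).

## 4. TUNING WHEN THE DIMENSION EXCEEDS THE SAMPLE SIZE

The distribution in Proposition 1 depends on $(K,\lambda)$, whereas in practice the bandwidth and penalty are selected from the data. This section shows that, in high dimension, one distribution defeats all the usual choices simultaneously.

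Call $K$ a power series kernel if $K(x,x')=\sum_{i\ge0}a_i(x^{\mathrm T}x')^i$, with $a_i\ge0$ and $\sum a_i<\infty$. On the sphere, this class contains the linear kernel, the usual polynomial kernels, the Gaussian kernel of every bandwidth and their mixtures.

**THEOREM 3.** *Suppose that $d=d_n$ satisfies $d/n^2\to\infty$. There are an absolute constant $c>0$ and distributions $P_n\in\mathcal P_d$ such that, with probability tending to one, the support vector machine estimators satisfy*
$$
\min(\|\hat p-p\|_1,\|\tilde p-p\|_1)\ge c/\log n
$$
*simultaneously for every $m\ge(\log n)^2$ and every assignment of a power series kernel and a penalty to each grid point.*

Theorem 3 covers the grid size $m=\lfloor n^{1/2}\rfloor$ recommended by Wang et al. (2008), their bandwidth rule and their Kullback–Leibler tuning. It also covers tuning by an oracle who knows $p$. The proof uses the familiar fact that many irrelevant coordinates add a multiple of the identity to the kernel matrix (Hall et al., 2005; El Karoui, 2010).

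## 5. COMPARISON WITH $\psi$-LEARNING

The slow rates above are not caused by the use of classifiers to bracket $p$. Standard empirical process arguments give the following contrast.

**THEOREM 4.** *Let $\hat f_\pi$ be a global minimizer of (1) with the $\psi$-loss and $K(x,x')=x^{\mathrm T}x'$. Put $r=\min\{(d/n)^{1/2},n^{-1/6}\}$. Take $\lambda=n^{-3}$ if $d\le n^{2/3}$ and $\lambda=n^{-5/6}$ otherwise. For an absolute constant $C$, every $P\in\mathcal P_d$ and every $0<\pi<1$,*
$$
E\{e_\pi(\hat f_\pi)\}\le Cr,\qquad E\|\tilde p-p\|_1\le Cr^{1/2}+\frac3{2m}.
$$

Thus $\psi$-learning has a better worst-case classification rate than every prespecified support vector machine, for each $d\ge2$. Uniformly over dimensions, excess risk $\epsilon$ requires $O(\epsilon^{-6})$ observations for the former and $\exp\{\Theta(1/\epsilon)\}$ for the latter. This comparison is statistical, since minimizing the $\psi$-loss is a nonconvex problem.

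The lower bounds have three limitations. They use the unpenalized intercept in (1). Their least favourable designs are discrete, so better rates under regularity conditions on the design are not excluded. Finally, the gap between the two exponents in Theorem 2 remains open.

## APPENDIX

### Proofs

Constants $c$ and $C$ may change from line to line. They do not depend on $n$, $d$, $\eta$, $K$ or $\lambda$. The total variation norm of a signed measure $\chi$ is $|\chi|$, and $\chi(f)=\int f\,d\chi$. For the polynomial inequalities used below see DeVore & Lorentz (1993), and for spherical harmonics see Atkinson & Han (2012).

*Proof of Proposition 1.* Restrict the design to a great subsphere $\mathbb S^D$. Replacing $K$ by $K/\lambda$, assume $\lambda=1$, and write $\Phi(x)=K(\cdot,x)$. Set
$$
a=\frac{\eta^2}k,\quad N=\Big\lceil\frac{n\eta^8}{k^2}\Big\rceil,\quad M=\Big\lceil\frac{n\eta^{18}}{k^2}\Big\rceil,\quad\delta_1=\Big(\frac Mn\Big)^{1/2},\quad W^2=\frac{n\delta_1}\eta. \tag{A1}
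$$
By (2), $\log n\le k\le Cn^{1/3}\log n$. Hence the arguments of both ceilings tend to infinity, uniformly in $d$ and $\eta$, and $\delta_1\asymp\eta^9/k$.

Both designs below have finitely many atoms. Let $A_j^+$ and $A_j^-$ be the proportions of the sample that fall on atom $j$ with labels $1$ and $-1$. Put $T_j=(1-\pi)A_j^+-\pi A_j^-$. If $f$ equals $t$ at that atom, and $\bar t$ is $t$ truncated to $[-1,1]$, the contribution to the empirical loss is
$$
(1-\pi)A_j^++\pi A_j^--T_j\bar t+(1-\pi)A_j^+(-1-t)_++\pi A_j^-(t-1)_+. \tag{A2}
$$
Let
$$
\rho=\inf_{\mathcal A}\ \sup_{x\in\mathbb S^D}\mathrm{dist}\{\Phi(x),\mathcal A\},
$$
where $\mathcal A$ ranges over affine subspaces of $\mathcal H$ of dimension at most $M-2$.

*Case 1: $\rho\ge W$.* Choose $x_1,\ldots,x_M$ so that the simplex with vertices $\Phi(x_j)$ has at least half the supremal volume. That supremum is positive and finite. Replacing one vertex can at most double the volume, so each vertex is at distance at least $\rho/2$ from the affine hull of the others. The barycentric coordinates therefore give functions $l_j=b_j+u_j$ with
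$$
l_j(x_i)=I(i=j),\qquad\|u_j\|\le2/W,\qquad\sum_ju_j=0.
$$

Let $X$ be uniform on these points, let $\delta=\delta_1$, and let $p\equiv\pi_0+\delta$. The signs $s_j=\mathrm{sign}(T_j)$ are exchangeable, so
$$
E\Big\|\sum_js_ju_j\Big\|^2=\{1-E(s_1s_2)\}\sum_j\|u_j\|^2\le8M/W^2=8\eta\delta.
$$
Compare the objective at $\hat f_\pi$ with that at $\sum_js_jl_j$. By (A2),
$$
E\sum_j|T_j|\,I\{T_j<0,\ \hat f_\pi(x_j)\ge0\}\le4\eta\delta. \tag{A3}
$$

Let $G$ be the event that the atom $X$ has at least $n/(2M)$ observations and that their frequency of positive labels is at most $\pi_0-\delta$. Since $n/M=\delta^{-2}\to\infty$, the central limit theorem gives $\mathrm{pr}(G)\ge c$. For such an atom and $\pi\ge\pi_0$, we have $-T_j\ge(\pi-\pi_0+\delta)/(2M)$. Thus (A3) implies (3).

*Case 2: $\rho<W$.* Choose $\mathcal A$ within distance $W$ of every $\Phi(x)$, and let $\Psi(x)$ be $\Phi(x)$ minus its projection on $\mathcal A$. There is then a space $V$ of bounded Borel functions, containing the constants and of dimension at most $M$, such that every $f=b+u$ can be written as
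$$
f=v+\langle u,\Psi\rangle,\qquad v\in V,\qquad\sup_x\|\Psi(x)\|\le W. \tag{A4}
$$

Take $w$, $x_j^+$, $x_j^0$ and $\chi=\sum_j\chi_j\delta_{z_j}$ from Lemma A1 below, where $\delta_z$ denotes unit mass at $z$. Put $\mathrm{logit}\,p(x)=\alpha+w^{\mathrm T}x$. Choose $\alpha$ and $\delta$ so that $p(x_j^+)=\pi_0+\delta$ and $p(x_j^0)=\pi_0-\delta$. Then $\delta\asymp a$, $\delta\le a$, and $W^2\delta/N\le C\eta^2$ by (A1).

Give each $x_j^+$ mass $\eta/N$, and give $z_j$ mass $\delta(|\chi_j|+\eta^2/N)$. The $z_j$ have total mass at most $6\eta^2\delta$. Spread the remaining mass, which exceeds $1/2$, equally over the $x_j^0$. Coincident points are treated as separately indexed atoms. Let $G$ be the event that $X$ is drawn from the $x_j^+$, so that $\mathrm{pr}(G)=\eta$ and the first part of (3) holds.

Write $\mu_j$ and $p_j$ for the mass and class probability of a general atom. There are at most $3N$ atoms, so
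$$
\Xi=\sum_j\sum_\pm|A_j^\pm-EA_j^\pm|\quad\text{satisfies}\quad E\Xi\le(6N/n)^{1/2}\le C\eta^2\delta.
$$
Also $\sum_j|T_j-\mu_j(p_j-\pi)|\le\Xi$. Let $g=\hat f_\pi+1$, let $u$ be its component in $\mathcal H$, and let $\bar g$ be $g$ truncated to $[0,2]$. Comparing $\hat f_\pi$ with the constant $-1$ in (A2) gives
$$
\tfrac12\|u\|^2+\sum_j\mu_j(\pi-p_j)\bar g_j+\sum_j\min\{(1-\pi)A_j^+,\pi A_j^-\}\,|g_j-\bar g_j|\le2\Xi. \tag{A5}
$$
Denote averages over the $x_j^+$ and over the $x_j^0$ by $\mathrm{av}_+$ and $\mathrm{av}_0$. The conditional probability in (3) is at most $E\min(1,\mathrm{av}_+\bar g)$.

Suppose first that $\pi>\pi_0+2\delta$. Dropping nonnegative terms from (A5) yields
$$
\eta(\pi-\pi_0-\delta)\,\mathrm{av}_+\bar g\le2\Xi+12\eta^2\delta.
$$
Taking expectations proves (3) in this range.

Now let $\pi_0\le\pi\le\pi_0+2\delta$. Every expected count $nEA_j^\pm$ is at least $cn\delta\eta^2/N\ge c\eta^{-4}\log n$. If $\eta_0$ is small, Chernoff's bound shows that all $A_j^\pm\ge EA_j^\pm/2$ with probability at least $1-n^{-1}$. On that event, with $B=\eta+\Xi/\delta$, (A5) implies
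$$
\|u\|^2+\delta\,\mathrm{av}_0\bar g+\sum_j\mu_j|g_j-\bar g_j|\le C\delta B.
$$
By the choice of masses and $\delta\le\eta$, it follows that
$$
\mathrm{av}_0|g|+\mathrm{av}_+|g-\bar g|+\sum_j|\chi_jg(z_j)|\le CB,\qquad WN^{-1/2}\|u\|\le C\eta B^{1/2}\le CB.
$$
Lemma A1 applied to $g$ gives $\mathrm{av}_+\bar g\le CB$. Since $EB\le C\eta$ and $n^{-1}\le\eta$, this proves (3). ∎

*Proof of Theorem 1.* For the lower bound, apply Proposition 1 with $\pi_0=\pi$ and a constant $\eta$ such that $C\eta\le1/2$. Then $E\{e_\pi(\hat f_\pi)\}\ge\delta\,\mathrm{pr}(G)/2\ge c/k$.

For the upper bound, note that truncation to $[-1,1]$ does not increase the hinge loss. If $|g|\le1$, its excess hinge risk is $E\{|p-\pi|\,|g-\mathrm{sign}(p-\pi)|\}$. Hence excess hinge risk bounds $e_\pi$.

If $p-\pi$ does not change sign on the sphere, let each $g_j$ below be the appropriate constant $\pm1$. Otherwise let $\theta$ be the angle between $x$ and $\beta$, and let $p=\pi$ at $\theta=\theta_0$. Let $g_j$ be the Fejér mean of degree $j$ of the even periodic function $\mathrm{sign}(\cos\theta-\cos\theta_0)$. It is a polynomial of degree at most $j$ in $\cos\theta$, and
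$$
|g_j|\le1,\qquad|g_j-\mathrm{sign}(p-\pi)|\le C/(1+j|\theta-\theta_0|). \tag{A6}
$$
Since $|p-\pi|\le|\theta-\theta_0|$, its excess hinge risk is at most $C/j$. By Lemma A2 with $\lambda=J/n$, it suffices to find $J\ge ck$ and a kernel with
$$
K(x,x)\le1,\qquad\|g_J\|^2\le Cn/J^2. \tag{A7}
$$

Put $\nu=n^{1/(d+1)}$. If $\nu<4e$, then $k\le C\log n$. Take $J=\lfloor(\log n)/4\rfloor$ and $K=(J+1)^{-1}\sum_{i=0}^J(x^{\mathrm T}x')^i$. By Bernstein's lemma, a polynomial of degree $J$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^J$ on the complex unit circle. Its squared coefficients therefore sum to at most $6^J$. Thus $\|g_J\|^2\le(J+1)6^J$, and (A7) holds.

If $\nu\ge4e$, then $D=d$. Let $J$ be the largest power of two not exceeding $d\nu/(4e)$. Let $\Pi_j$ be the projection kernel onto polynomials of degree at most $j$ under the uniform distribution on $\mathbb S^d$. Its diagonal is a constant $N_j\le2\binom{j+d}d$. With $j$ ranging over $1,2,4,\ldots,J$, define
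$$
B_j=j^{-1}\binom{j+d}d,\qquad c_j=\frac{B_j^{1/2}}{\sum_iB_i^{1/2}},\qquad K=\sum_jc_j\Pi_j/N_j.
$$
Since $d\ge2$, we have $B_2\ge B_1$ and $B_{2j}\ge5B_j/4$ for $j\ge2$.

Under the uniform distribution the density of $\theta$ is at most $Cd^{1/2}$. By (A6), $h_1=g_1$ and $h_j=g_j-g_{j/2}$ satisfy $\|h_j\|_2^2\le Cd^{1/2}/j$. Consequently,
$$
\|g_J\|^2\le\sum_jN_j\|h_j\|_2^2/c_j\le Cd^{1/2}\Big(\sum_jB_j^{1/2}\Big)^2\le Cd^{1/2}B_J.
$$
Finally, $\binom{J+d}d\le\{e(1+J/d)\}^d\le(\nu/2)^d$. Hence $J^2\|g_J\|^2\le Cd^{3/2}2^{-d}\nu^{d+1}\le Cn$, which is (A7). ∎

*Proof of Theorem 2.* Take the grid point $\pi_0=\lfloor m/2\rfloor/m\in[1/3,1/2]$. If $\hat f_{\pi_0}(x)$ has the wrong sign, then one of $\pi^*(x)$ and $\pi_*(x)$ is at distance at least $|p(x)-\pi_0|$ from $p(x)$. The lower bound of Theorem 1, whose proof is uniform over this range of $\pi_0$, gives (i).

For (ii), use Proposition 1 with $\eta=c_0/\log k$. Let $Z$ count the grid points $\pi\ge\pi_0$ with $\hat f_\pi(X)\ge0$. Summing (3), and using $\delta\ge c\eta^9/k$, gives
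$$
E(Z\mid G)\le C\eta\{1+m\delta\log(1+1/\delta)\}\le(1+m\delta)/4
$$
when $c_0$ is small. Since $\tilde p(X)\le\pi_0+(Z-1/2)/m$, we obtain $E\{p(X)-\tilde p(X)\mid G\}\ge3\delta/4$. If $m\le k$, then $m\delta\le1$, so $\mathrm{pr}(Z=0\mid G)\ge1/2$. Moreover, $Z=0$ implies $\hat p(X)\le\pi_0$. Both claims now follow from the first part of (3).

For (iii), partition the sphere into at most $C_dh^{-d}$ cells of diameter at most $h$. Let $K(x,x')$ indicate that $x$ and $x'$ share a cell, and take $\lambda=n^{-2}$. Truncating $b$ and all cell values to $[-1,1]$ does not increase (1), so the fitted intercept has $|b|\le1$. By (A2), the value on cell $j$ has the sign of $T_j$ whenever $|T_j|>\lambda$. On each occupied cell, both estimators are therefore within $1/n+1/m$ of the label frequency. Their expected $L_1$ errors, including empty cells, are at most $C_d\{h+(nh^d)^{-1/2}\}+1/n+1/m$. Take $h=n^{-1/(d+2)}$. ∎

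*Proof of Theorem 3.* Let $\eta$ be a small absolute constant, $J=\lceil2\log_2n\rceil$ and $a=\eta/J$. Take $8J$ equally spaced angles $\theta_l$ on the circle. For a trigonometric polynomial $T$ of degree at most $J$, Bernstein's inequality $\|T'\|_\infty\le J\|T\|_\infty$ gives $\|T\|_\infty\le2\max_l|T(\theta_l)|$. It follows that $|T(a)-T(0)|\le2\eta\max_l|T(\theta_l)|$. By the Hahn–Banach theorem, there are numbers $\tau_l$ such that
$$
T(a)-T(0)=\sum_l\tau_lT(\theta_l),\qquad\sum_l|\tau_l|\le2\eta. \tag{A8}
$$

Set $X=2^{-1/2}(\cos\Theta,\sin\Theta,U)$, where $U$ is independent of $\Theta$ and uniform on the $d-1$ standard basis vectors of $\mathbb R^{d-1}$. Let $\mathrm{logit}\,p(x)=\mathrm{logit}(1/4)+x_2$. Then $p=1/4$ at angle $0$, and $p=1/4+2\delta$ at angle $a$, where $\delta\asymp a$. Give $\Theta$ mass $\eta$ at $a$, mass $\delta(|\tau_l|+a)$ at $\theta_l$, and the remaining mass at $0$. Coincident angles form separate groups. The $\theta_l$ have total mass at most $10\eta\delta$.

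With probability tending to one, the $U_i$ are distinct, each group size $n_\theta$ is within a factor of two of its mean, and each frequency $q_\theta$ of positive labels is within $\delta/2$ of the corresponding $p$. In particular, for large $n$, all $q_\theta\in[1/8,1/2]$ and $q_0,q_a\le3/10$. The rest of the proof is deterministic on this event.

Fix $\pi$ with $1/4+\delta\le\pi<1$, a power series kernel and a penalty. We show that $\hat f_\pi(x)<0$ at every $x$ with angle $a$ and an unobserved value of $U$. Write
$$
\frac{K(x,x')}{n\lambda}=\kappa(x^{\mathrm T}x'),\qquad\kappa(t)=\sum_ia_it^i,\qquad\zeta=\kappa(1)-\kappa(1/2).
$$
If $\zeta=0$, the fitted function is constant. It equals $-1$ because the overall label frequency is at most $1/4+\delta/2+C\eta\delta<\pi$.

Suppose that $\zeta>0$. The rescaled kernel matrix has entries $K_0(\Theta_i,\Theta_j)+\zeta I(i=j)$, where $K_0(\theta,\theta')=\kappa\{\cos(\theta-\theta')/2\}$. By the representer theorem, the fitted function at an unobserved $U$ is a function $h(\theta)$ that minimizes
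$$
\sum_\theta n_\theta\Lambda_\theta\{h(\theta)\}+\tfrac12\|h\|_0^2. \tag{A9}
$$
Here $\|\cdot\|_0$ is the norm for $K_0$ with the intercept unpenalized, $\Lambda_\theta=q_\theta H_1+(1-q_\theta)H_{-1}$, and
$$
H_y(t)=\min_v\Big[S(y)\{1-y(t+v)\}_++\frac{v^2}{2\zeta}\Big]=\max_{0\le s\le S(y)}\{s(1-yt)-\zeta s^2/2\}.
$$
Put $\gamma=\min(1-\pi,1/\zeta)$. Then $\Lambda_0(-1)\le2\gamma$. Taking $s=\gamma/4$ shows that $\Lambda_\theta(t)\ge\gamma|t|/32$ for every group.

Compare $h$ in (A9) with a constant $b_0$ that minimizes $\Lambda_0$. Since $|\Lambda_a-\Lambda_0|\le24\delta\Lambda_0$, we have $\Lambda_a(b_0)-\Lambda_a(t)\le C\delta\gamma$ for all $t$. Also $\Lambda_\theta(b_0)\le C\gamma$ for all $\theta$. Therefore
$$
\sum_ln_{\theta_l}\Lambda_{\theta_l}\{h(\theta_l)\}+\tfrac12\|h\|_0^2\le Cn\eta\delta\gamma,
$$
which gives
$$
\sum_l(|\tau_l|+a)|h(\theta_l)|\le C\eta,\qquad\zeta\|h\|_0^2\le Cn. \tag{A10}
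$$
The terms of $K_0$ with $i>J$ have diagonal $\sum_{i>J}a_i2^{-i}\le2^{-J}\zeta$. Thus $h$ differs uniformly from a trigonometric polynomial of degree $J$ by at most $(2^{-J}\zeta)^{1/2}\|h\|_0\le Cn^{-1/2}$. By (A8) and (A10), $|h(a)-h(0)|\le1/4$ for small $\eta$ and large $n$.

Suppose that $h(a)\ge0$, so that $h(0)\ge-1/4$. Optimality of the intercept requires $\sum_\theta n_\theta F_\theta=0$, where, with $t=h(\theta)$,
$$
F_\theta=q_\theta\min\{1-\pi,(1-t)_+/\zeta\}-(1-q_\theta)\min\{\pi,(1+t)_+/\zeta\}.
$$
For $\theta=0$ or $a$, if the second minimum equals $\pi$, then $F_\theta\le q_\theta-\pi$. Otherwise $F_\theta\le(2q_\theta-3/4)/\zeta\le-1/(8\zeta)$. Hence $F_0\le-\delta\gamma/2$.

If $F_a>0$, then $\pi<q_a$ and $q_a/\zeta>(1-q_a)\pi$, which force $\gamma\ge1/2$. Hence $F_a\le3\delta\gamma$ in all cases. Finally, $F_{\theta_l}\le\gamma\{1+|h(\theta_l)|\}$. These bounds and (A10) give
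$$
0=\sum_\theta n_\theta F_\theta\le n\delta\gamma(-1/8+C\eta)<0,
$$
a contradiction. Thus $h(a)<0$.

The inputs with angle $a$ and unobserved $U$ have probability at least $\eta/2$. At these inputs both estimators are at most $1/4+\delta+1/(2m)$, whereas $p=1/4+2\delta$. Since $\delta\asymp1/\log n$ and $m\ge(\log n)^2$, the result follows. ∎

*Proof of Theorem 4.* The $\psi$-loss is at least $2I(z\le0)$, with equality for $|z|\ge1$. Hence excess $\psi$-risk is at least $2e_\pi$.

If $\beta=0$, a constant has zero excess risk. Otherwise $p>\pi$ exactly when $w^{\mathrm T}x>s$, where $w=\beta/\|\beta\|$ and $s\in\mathbb R$. For $0<\epsilon\le1$, the interval $[s,s+2\epsilon]$ contains $\lceil1/\epsilon\rceil$ disjoint open intervals of length $\epsilon^2$. One of them, with midpoint $s'$, contains $w^{\mathrm T}X$ with probability at most $\epsilon$. The function $2(w^{\mathrm T}x-s')/\epsilon^2$ then has excess $\psi$-risk at most $C\epsilon$ and norm $2/\epsilon^2$.

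Lemma A2 with $\epsilon=n^{-1/6}$ and $\lambda=n^{-5/6}$ gives the rate $n^{-1/6}$. For the other rate, write the loss as $2\int_0^1I(z<t)\,dt$. The Vapnik–Chervonenkis bound for halfspaces (van der Vaart & Wellner, 1996) shows that the expected uniform difference between empirical and true risk is at most $C(d/n)^{1/2}$. Now take $\epsilon=n^{-1/2}$ and $\lambda=n^{-3}$.

Let $Z(x)$ count the interior grid points whose classifiers have the wrong sign at $x$. Then $|\tilde p(x)-p(x)|\le\{Z(x)+1/2\}/m$. The distances from $p(x)$ to those grid points sum to at least $\{Z(x)^2-1\}/(4m)$. Consequently $E\{Z(X)^2\}\le1+Cm^2r$, which gives the second assertion. ∎

**LEMMA A1.** *Assume (A1) and (A4), with $\eta$ small and $n$ large. There are a unit vector $w$, points $x_j^+,x_j^0\in\mathbb S^D$ with $w^{\mathrm T}x_j^+=a$ and $w^{\mathrm T}x_j^0=0$ $(j=1,\ldots,N)$, and a signed measure $\chi$ with at most $N$ atoms and $|\chi|\le5\eta^2$, such that, for every $f=b+u$,*
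$$
|\mathrm{av}_+f-\mathrm{av}_0f-\chi(f)|\le CWN^{-1/2}\|u\|.
$$

*Proof. Step 1: a functional that annihilates low degrees.* Let $\sigma_{w,s}$ be the uniform distribution on $\{x\in\mathbb S^D:w^{\mathrm T}x=s\}$. The map from $g$ to the function $w\mapsto\sigma_{w,s}(g)$ is a contraction in $L_2(\mathbb S^D)$. It multiplies spherical harmonics of degree $\ell$ by the Legendre polynomial $Q_\ell(s)$, normalized so that $Q_\ell(1)=1$.

Laplace's formula states that $Q_\ell(s)=E\{s+i(1-s^2)^{1/2}U\}^\ell$, where $U$ is a coordinate of a uniform point on $\mathbb S^{D-1}$. Thus, for $|s|\le1/2$,
$$
|Q_\ell(s)|\le E\exp\{-3\ell(1-U^2)/8\}\le2\{1+3\ell/(8D)\}^{-(D-1)/2}. \tag{A11}
$$
To see the last inequality, let $\Gamma$ be an independent gamma variable of shape $D/2$. Then $\mathrm{pr}(\Gamma\le D)\ge1/2$, and $\Gamma(1-U^2)$ is gamma of shape $(D-1)/2$.

Bernstein's inequality gives $|Q(a)-Q(0)|\le3ak\sup_{|s|\le1/2}|Q(s)|$ for polynomials $Q$ of degree at most $k$. Hence there is a signed measure $\tau$ on $[-1/2,1/2]$ with $|\tau|\le3\eta^2$ and $Q(a)-Q(0)=\tau(Q)$ for all such $Q$. By (2) and (A11),
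$$
\sup_\ell|Q_\ell(a)-Q_\ell(0)-\tau(Q_\ell)|^2\le36n^{-(D-1)/(D+1)}\le k^2/n\le1/N.
$$
Draw $w$ uniformly. Given $w$, draw the $x_j^+$ and $x_j^0$ independently from $\sigma_{w,a}$ and $\sigma_{w,0}$. Put
$$
\Delta(g)=\mathrm{av}_+g-\mathrm{av}_0g,\qquad\phi(g)=\Delta(g)-\int\sigma_{w,s}(g)\,\tau(ds).
$$
Each sampled point is marginally uniform. Splitting the second moment into the squared conditional mean and the conditional variance gives, for bounded Borel $g$,
$$
E\{\phi(g)^2\}\le3\|g\|_2^2/N. \tag{A12}
$$

*Step 2: choice of direction and points.* Let $V_0$ be the subspace of functions in $V$ that vanish almost everywhere. Choose $v_1,v_2,\ldots\in V$ orthonormal in $L_2$ and spanning $V$ modulo $V_0$. Set $\Psi'=\Psi-\sum_iv_i\int v_i\Psi$, so that $\int\|\Psi'\|^2\le W^2$. By (A4),
$$
f=\sum_i\Big(\int fv_i\Big)v_i+\langle u,\Psi'\rangle+v_0,\qquad v_0\in V_0.
$$
Apply (A12) to the $v_i$, to the coordinates of $\Psi'$ and to a basis of $V_0$. By Markov's inequality, some realization satisfies $\sum_i\phi(v_i)^2\le9M/N$, $\|\phi(\Psi')\|^2\le9W^2/N$ and $\phi=0$ on $V_0$. Fix that realization. Since $M/N\le2\eta^{10}$,
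$$
|\Delta(f)|\le4\eta^2\sup_x|f(x)|+3WN^{-1/2}\|u\|. \tag{A13}
$$

The right side of (A13), as a function of $(b,u)$, is the support function of the convex set
$$
\big\{(\chi(1),\chi(\Phi)+h):\ \chi\text{ finitely supported},\ |\chi|\le4\eta^2,\ \|h\|\le3WN^{-1/2}\big\}\subset\mathbb R\oplus\mathcal H.
$$
By the separation theorem, $(0,\Delta(\Phi))$ lies in its closure. Choose a close approximation, and add one small atom to make $\chi(1)=0$. Since $\Phi$ is bounded, this yields a finitely supported $\chi$ with $|\chi|\le5\eta^2$ and $|\Delta(f)-\chi(f)|\le4WN^{-1/2}\|u\|$.

*Step 3: reduction of the support.* We use a vertex argument of the kind in Beck & Fiala (1981). Suppose that $\chi=\sum_{j=1}^J\chi_j\delta_{z_j}$ has $J>N$ atoms, and note that $N\ge4(M+1)$. Let $\Sigma=\sum_j|\chi_j|\Psi(z_j)\otimes\Psi(z_j)$. Consider vectors $t\in[-1,1]^J$ satisfying
$$
\sum_jt_j|\chi_j|=0,\qquad\sum_jt_j\chi_jv(z_j)=0\quad(v\in V),
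$$
and such that $y=\sum_jt_j\chi_j\Psi(z_j)$ is orthogonal to the leading $\lfloor J/4\rfloor$ eigenvectors of $\Sigma$.

There are at most $J/2$ linear constraints, so a vertex of this polytope has at least $J/2$ coordinates equal to $\pm1$. After replacing $t$ by $-t$ if necessary, at least $J/4$ equal $-1$. The weights $(1+t_j)\chi_j$ then define a measure with at most $3J/4$ atoms, the same total variation and the same action on $V$.

The remaining eigenvalues of $\Sigma$ are at most $4|\chi|W^2/J$. By the Cauchy–Schwarz inequality,
$$
\|y\|^2\le|\chi|^{1/2}\langle y,\Sigma y\rangle^{1/2}\le2|\chi|WJ^{-1/2}\|y\|.
$$
Thus, by (A4), $\chi(f)$ changes by at most $2|\chi|WJ^{-1/2}\|u\|$. Repeat until at most $N$ atoms remain. The changes are bounded by a geometric series with sum at most $15|\chi|WN^{-1/2}\|u\|$. ∎

**LEMMA A2.** *Let $L$ be the hinge loss or the $\psi$-loss, let $K(x,x)\le1$, and put $R(f)=E[S(Y)L\{Yf(X)\}]$. For every $g=b_0+u_0$,*
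$$
E\{R(\hat f_\pi)\}\le R(g)+\frac\lambda2\|u_0\|^2+C\Big(\frac1{n\lambda}+\frac1{n^{1/2}}\Big).
$$

*Proof.* The convention for the intercept ensures that $|b|\le1+\|u\|$. Let $R_n$ be the empirical risk. It suffices to bound $E\sup\{R(f)-R_n(f)-\lambda\|u\|^2/2\}$ over such $f$.

Let $\varepsilon_i$ be independent random signs. The contraction inequality with an additive term (Meir & Zhang, 2003) states that, for 2-Lipschitz functions $\varphi_i$ and any functional $A$,
$$
E\sup_f\Big[A(f)+\sum_i\varepsilon_i\varphi_i\{f(X_i)\}\Big]\le E\sup_f\Big\{A(f)+2\sum_i\varepsilon_if(X_i)\Big\}.
$$
After symmetrization, the quantity to be bounded is therefore at most
$$
2E\sup_{t\ge0}\{2Z_1(1+t)+2Z_2t-\lambda t^2/4\},
$$
where $Z_1=|n^{-1}\sum_i\varepsilon_i|$ and $Z_2=\|n^{-1}\sum_i\varepsilon_iK(\cdot,X_i)\|$. Both have second moment at most $1/n$, which gives the result. ∎

## REFERENCES

ATKINSON, K. & HAN, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Berlin: Springer.

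BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Info. Theory* **39**, 930–45.

BECK, J. & FIALA, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3**, 1–8.

BEN-DAVID, S., LOKER, D., SREBRO, N. & SRIDHARAN, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. 29th Int. Conf. Mach. Learn.*

BLANCHARD, G., BOUSQUET, O. & MASSART, P. (2008). Statistical performance of support vector machines. *Ann. Statist.* **36**, 489–531.

CABANNES, V. & VIGOGNA, S. (2023). A case of exponential convergence rates for SVM. In *Proc. 26th Int. Conf. Artif. Intel. Statist.*

DANIELY, A., LINIAL, N. & SHALEV-SHWARTZ, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proc. 27th Conf. Learn. Theory*.

DEVORE, R. A. & LORENTZ, G. G. (1993). *Constructive Approximation*. Berlin: Springer.

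EL KAROUI, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* **38**, 1–50.

HALL, P., MARRON, J. S. & NEEMAN, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc.* B **67**, 427–44.

HAMM, T. & STEINWART, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* **49**, 3153–80.

LANGFORD, J. & ZADROZNY, B. (2005). Estimating class membership probabilities using classifier learners. In *Proc. 10th Int. Workshop Artif. Intel. Statist.*

LIN, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Mining Know. Disc.* **6**, 259–75.

LONG, P. M. & SERVEDIO, R. A. (2010). Random classification noise defeats all convex potential boosters. *Mach. Learn.* **78**, 287–304.

LOUSTAU, S. (2008). Aggregation of SVM classifiers using Sobolev spaces. *J. Mach. Learn. Res.* **9**, 1559–82.

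MEIR, R. & ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4**, 839–60.

SHALEV-SHWARTZ, S., SHAMIR, O. & SRIDHARAN, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comp.* **40**, 1623–46.

SHEN, X., TSENG, G. C., ZHANG, X. & WONG, W. H. (2003). On $\psi$-learning. *J. Am. Statist. Assoc.* **98**, 724–34.

STEINWART, I. & SCOVEL, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* **35**, 575–607.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

WANG, J., SHEN, X. & LIU, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* **95**, 149–67.

WU, Y., ZHANG, H. H. & LIU, Y. (2010). Robust model-free multiclass probability estimation. *J. Am. Statist. Assoc.* **105**, 424–36.

ZENG, L. & ZHANG, H. H. (2022). Linear algorithms for robust and scalable nonparametric multiclass probability estimation. arXiv:2205.12460.
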